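# The Sharp Alignment Time of Doubly Stochastic Pairwise Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $N$ agents holds a unit vector in the plane. At every step a uniformly chosen pair meets, and both agents independently draw a new direction uniformly from the shorter arc between their old ones. Dagès and Bruckstein bounded the expected number of steps until all directions lie in a half-disk by $N^{(2+o(1))N}$, and asked for a bound of order $N\log N$. We prove that, as $N\to\infty$, the supremum of this expectation over initial configurations is $(c_*+o(1))N\ln N$, where
$$c_*=\frac12+\frac1{4\lambda}=1.8968\ldots,\qquad \lambda=\frac2\pi\int_0^\pi\frac{\sin u}{u}\,du-1 .$$
Independent uniform initial directions attain this value asymptotically. The same holds for gathering into an arc of any fixed length smaller than $\pi$. For states in a fixed box and a fixed small tolerance, we replace the known leading term $\frac32N\ln N$ by the optimal $\frac12N\ln N$.

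## 1. Introduction

Animals in a herd or robots in a swarm can settle on a common heading through chance encounters alone. A basic question about such a system is how many encounters this takes.

We study the model of Dagès and Bruckstein [1]. The state after $n$ steps is a vector $\Theta_n$ of $N\ge2$ angles. At each step two distinct agents are chosen uniformly at random. Their angles are replaced by two independent uniform points of the geodesic arc joining them, with a fixed choice of arc for antipodal pairs.

Let $T_{HD}$ be the first step at which all angles lie in an open half circle. For $\varepsilon\in(0,\pi)$, let $T_\varepsilon$ be the first step at which they lie in an arc of length $\varepsilon$. Both properties persist once reached, and $T_{HD}\le T_\varepsilon$.

Inside a half circle the dynamics is that of an interval, where the variance contracts in expectation. The difficulty lies before $T_{HD}$, since the population might linger near a stationary or oscillating profile spread around the circle. We show that the uniform distribution is the only such profile, and we compute how long it delays alignment.

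## 2. Overview of earlier results

Three results of [1] are relevant here. For the same rule on an interval of length $b$, each step multiplies the expected empirical variance by $1-\frac{2N+1}{3N(N-1)}$. Consequently, for $\varepsilon<b$,
$$\mathbb E\,T_\varepsilon\le\tfrac32N\ln(N/\varepsilon^2)+\tfrac32N\big(\ln(b^2/2)+1\big).\tag{2.1}$$
On the circle,
$$\mathbb E(T_{HD}\mid\Theta_0)\le\Big(\tfrac{27}4N^2(N-1)^2\Big)^{\lfloor N/2\rfloor}+2\lfloor N/2\rfloor .\tag{2.2}$$
Improving (2.2) is the main open problem of [1], whose simulations suggest the order $N\log N$. We know of no later improvement. One approach proposed there is to follow the vector sum of the agents, which is also our starting point.

Related kinetic models move a colliding pair to its midpoint, possibly with noise [2, 3, 4, 5]. The use of Fourier modes, and the observation that only the first mode destabilises the uniform state, come from that literature. Degond, Frouvelle and Raoul [6] proved local stability of Dirac masses for such models using a squared-distance energy. The first half of our proof of Proposition 5.3 adapts their idea.

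The time needed to amplify a fluctuation of size $N^{-1/2}$ also governs binary consensus protocols [7]. None of these works bounds the alignment time on the circle from an arbitrary configuration.

## 3. Summary of results

- **Infinite population.** A solution of the mean-field equation that exists for all real times and stays away from Dirac masses is the uniform distribution (Theorem 4.8).
- **Unit vectors.** For fixed $\varepsilon\in(0,\pi)$, both $T_{HD}$ and $T_\varepsilon$ have expectation $(c_*+o(1))N\ln N$, in the worst case and for independent uniform initial angles (Theorem 5.4). For all $N\ge2$ and $\varepsilon\in(0,1)$, we have $\mathbb E(T_\varepsilon\mid\Theta_0)\le CN\ln N+3N\ln(1/\varepsilon)$ (Corollary 5.5).
- **Vectors in a box.** For a fixed cube and a fixed tolerance smaller than its side, the worst-case expected agreement time is $(\frac12+o(1))N\ln N$ (Theorem 6.1).

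Two elementary inequalities are proved in the supplementary materials. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## 4. Infinite-population case

Angles are taken in $(-\pi,\pi]$. Let $\phi=\phi(x,y)$ be the signed length of the geodesic from $x$ to $y$. For a probability measure $\mu$, let $Q\mu$ be the law of a uniform point on the geodesic between two independent samples of $\mu$. Double integrals are against $\mu(dx)\mu(dy)$. Put
$$m_k=\int e^{ikx}d\mu,\qquad q_k=\int e^{ikx}\,dQ\mu,\qquad s_k=\frac2\pi\int_0^{k\pi}\frac{\sin u}u\,du .$$
Let $\sigma_k=s_k-1$ for $k\ge1$, extended to an odd sequence on $\mathbb Z$. Then $\sigma_1=\lambda$ and $|\sigma_k|\le0.203/|k|$ (see Section S2).

On $[-\pi,\pi]$ define
$$\kappa(\phi)=\frac2\phi-\cot\frac\phi2=4\sum_{j\ge1}\frac{\zeta(2j)}{(2\pi)^{2j}}\phi^{2j-1}=\frac\phi6+\frac{\phi^3}{360}+\cdots .$$
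The coefficients are positive and $\kappa(\pi)=2/\pi$. The $j$th coefficient of $\tan(\phi/2)$ is $4^j-1$ times that of $\kappa$. Hence
$$|\kappa|\le\frac{2|\phi|}{\pi^2},\qquad|\kappa|\le\frac13\Big|\tan\frac\phi2\Big|,\qquad\kappa'\ge\frac{11-\cos\phi}{60}.\tag{4.1}$$

**Proposition 4.1.** *For $k\ge1$,*
$$kq_k=m_k+\sum_{a=1}^{k-1}m_am_{k-a}+B_k,\qquad B_k=\iint\frac{e^{iky}-e^{ikx}}{2i}\kappa(\phi)=-i\iint e^{iky}\kappa(\phi),\tag{4.2}$$
$$|q_k|\le\iint\min\Big\{1,\frac2{k|\phi|}\Big\},\qquad|B_k|\le\frac1\pi-\frac8{\pi^3}|m_1|^2,\qquad|B_2|\le\frac{1-|m_1|^2}3 .\tag{4.3}$$
*If $\mu$ has no atoms, then $B_k=\lim_{L\to\infty}\sum_{|a|\le L}\sigma_am_am_{k-a}$.*

*Proof.* The mean of $e^{ikz}$ on the geodesic is $(e^{iky}-e^{ikx})/(ik\phi)$, which gives the bound on $q_k$. To obtain (4.2), write $2/\phi=\cot(\phi/2)+\kappa(\phi)$ and use $\cot(\phi/2)=i(e^{iy}+e^{ix})/(e^{iy}-e^{ix})$.

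The bounds on $B_k$ and $B_2$ follow from (4.1), using respectively
$$|\phi|=\frac\pi2-\frac4\pi\sum_{j\text{ odd}}\frac{\cos j\phi}{j^2}\qquad\text{and}\qquad\sin\phi\tan\frac\phi2=1-\cos\phi .$$
Finally, the Fourier series of $\kappa$ is $2\sum_{a\ge1}\sigma_a\sin a\phi$, and it converges boundedly on $(-\pi,\pi)$. ∎

**Definition 4.2.** An *eternal solution* is a weakly continuous path $(\mu_t)_{t\in\mathbb R}$ of atomless probability measures satisfying $\partial_t\mu=Q\mu-\mu$. For $\eta\in(0,1)$, let $\mathcal A_\eta$ be the set of values taken by eternal solutions with $|m_1|\le1-\eta$ at all times.

The class of eternal solutions is invariant under rotations, and each of them satisfies
$$\mu_t=\int_0^\infty e^{-s}Q\mu_{t-s}\,ds.\tag{4.4}$$

**Proposition 4.3.** *Consider a sequence of measurable paths of probability measures with $|m_1|\le1-\eta$, defined on intervals exhausting $\mathbb R$. Suppose that for each $k$,*
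$$m_k(t)-m_k(0)-\int_0^t(q_k-m_k)\,ds\to0$$
*locally uniformly in $t$. Then a subsequence converges weakly, at every time, to an eternal solution. In particular $\mathcal A_\eta$ is compact.*

*Proof.* The Arzelà–Ascoli theorem and a diagonal argument give a weakly continuous limit $(\mu_t)$. Let $\alpha(t)=\sum_x\mu_t(\{x\})^2$ and $\alpha^*=\sup_t\alpha(t)$. Since $\alpha\le\iint\cos^2(\phi/2)=(1+|m_1|^2)/2$, we have $\alpha^*<1$.

The bound on $q_k$ in (4.3) is weakly continuous in $\mu$. Variation of constants therefore gives, in the limit,
$$|m_k(t)|\le\int_0^\infty e^{-s}\iint\min\Big\{1,\frac2{k|\phi|}\Big\}\,d\mu_{t-s}\,d\mu_{t-s}\,ds .$$
Thus $\limsup_k|m_k(t)|\le\alpha^*$. By Wiener's lemma, $\alpha(t)$ is the Cesàro limit of $|m_k(t)|^2$. Hence $\alpha^*\le(\alpha^*)^2$, and so $\alpha^*=0$.

The map $Q$ is continuous at atomless measures, so the equation passes to the limit. ∎

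Fix $\eta$, and let $M_k=\max_{\mathcal A_\eta}|m_k|$ and $r=M_1<1$. From $2\dot m_2=-m_2+m_1^2+B_2$ and (4.3),
$$M_2\le(1+2r^2)/3.\tag{4.5}$$
We first exclude large values of $r$, for which we need two lemmas.

**Lemma 4.4.** *For an eternal solution, let $W(t)=\int(1-\cos x)\,d\mu_t$ and $Z(t)=\int(-\cos x)_+\,d\mu_t$. Then*
$$\int_0^\infty e^{-s}Z(-s)^2ds\le0.35\,W(0)^2 .$$

*Proof.* Since $\sin^2x\le2(1-|\cos x|)$, we have $\int\sin^2x\,d\mu_t\le2(W-2Z)$. Convexity of $\arccos^2$ on $[-1,0]$ and on $[0,1]$ gives $\int x^2d\mu_t\le\frac{\pi^2}4(W+2Z)$. By (4.1) and the Cauchy–Schwarz inequality,
$$|\dot W|=|\operatorname{Re}B_1|\le\frac1{\pi^2}\iint|\sin y-\sin x|\,|y-x|\le\frac{\sqrt2}\pi\sqrt{W^2-4Z^2}.$$
As $\frac27\cdot\frac57>\frac2{\pi^2}$, it follows that $2W|\dot W|\le\frac27W^2+\frac57(W^2-4Z^2)$. Hence $\frac d{dt}(e^tW^2)\ge\frac{20}7e^tZ^2$. Integrate over $t\le0$. ∎

Write $G(x)=|\sin x|(1+|\cos x|)$.

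**Lemma 4.5.** *Let $J=[\xi_0,\xi_1]\subset[-\frac\pi2,\frac\pi2]$ and $0<a\le\frac\pi2$. Then*
$$(1-\cos\xi_0\cos\xi_1)\int_{J\cap(0,a)}(\sin a+\sin\xi)\,d\xi\le2(1-\cos a)\int_JG(\xi)\,d\xi .$$

The proof is a direct computation, given in Section S1.

**Proposition 4.6.** *We have $r<0.76$.*

*Proof.* Suppose that $W:=1-r\le0.24$. Choose an eternal solution in $\mathcal A_\eta$ with $m_1(0)=r$, and put $\mu=\mu_0$. Then $\int\sin x\,d\mu=0$, and maximality gives $\operatorname{Re}B_1=0$. By (4.5),
$$V:=\int\sin^2x\,d\mu\ge W(2-W)/3 .$$

*Step 1: the drift.* Let $f(y)=\int\kappa(\phi(x,y))\,\mu(dx)$, so that $\operatorname{Re}B_1=\int\sin y\,(f(y)-f(0))\,d\mu$. The periodic extension of $\kappa$ jumps by $-4/\pi$ at $\pi$. For $0<y<\pi$, (4.1) therefore gives
$$f(y)-f(0)\ge\frac{11y-r\sin y}{60}-\frac4\pi\,\mu\big((-\pi,y-\pi)\big),$$
and the case $y<0$ is symmetric. With $K=6.945>240/(11\pi)$ we obtain
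$$\int x\sin x\,d\mu-\frac r{11}V\le K\mathcal N,\qquad\mathcal N=\iint_{y-x>\pi}\big(|\sin x|+|\sin y|\big).\tag{4.6}$$

*Step 2: pairs whose geodesic crosses $\pi$.* Call $x$ *near* if $|x|\le\pi/2$ and *far* otherwise. Set
$$u=\int_{\rm near}(1-\cos x)\,d\mu,\quad u'=\int_{\rm far}(1-\cos x)\,d\mu,\quad\tau=\int_{\rm far}|\sin x|\,d\mu,\quad\gamma=\int_{\rm far}G\,d\mu .$$
Then $u+u'=W$ and $0\le\tau\le\gamma\le u'$. Also $u>0$, because $r>0$ and $\mu$ is atomless. We claim that
$$\mathcal N\le\tfrac12u'\tau+2u\gamma+0.35\,W^2\sqrt V.\tag{4.7}$$

Pairs of near points do not contribute to $\mathcal N$. Let $p=p_++p_-$ be the far mass and write $\tau=\tau_++\tau_-$, splitting according to the sign of $x$. Pairs of far points contribute
$$p_+\tau_-+p_-\tau_+\le2\tau_+\tau_-+(p-\tau)\tau\le\tfrac12\tau(2p-\tau)\le\tfrac12\tau u',$$
where the last step uses $|\sin x|+|\cos x|\ge1$.

Write far points as $\pi+\xi$ with $|\xi|<\pi/2$. A near point $z$ and a far point $\pi+\xi$ contribute $|\sin z|+|\sin\xi|$ if $\xi$ lies between $0$ and $z$, and nothing otherwise.

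By (4.4), the far part of $\mu$ is a mixture of uniform measures on intervals $J=[\xi_0,\xi_1]$, namely the far parts of past geodesics. Mark a fraction $\cos\xi_0\cos\xi_1$ of each of these uniform measures.

- By Lemma 4.5 and its mirror image, the unmarked part contributes at most $2u\gamma$ when paired with near points.
- The marked fraction vanishes unless both endpoints of the geodesic are far. So the marked mass is exactly $\int_0^\infty e^{-s}Z(-s)^2ds$, which is at most $0.35W^2$ by Lemma 4.4.
- Since $\int\sin z\,d\mu=0$, each unit of marked mass contributes at most $2\int(\pm\sin z)_+d\mu=\int|\sin z|\,d\mu\le\sqrt V$.

This proves (4.7).

*Step 3: the contradiction.* The lower bound on $V$ gives
$$\frac r{11}+\frac{0.35KW^2}{\sqrt V}\le\frac{1-W}{11}+1.555\,W\le0.443 .$$
The function
$$\frac{2-x\cot(x/2)}{1-\cos x}=\frac{\kappa(x)}x\cdot\frac{x^2}{1-\cos x}$$
increases on $(0,\pi/2]$ to $2-\pi/2<0.443$. For far $x$ we have $|x|\ge\pi/2+|\cos x|$. Hence
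$$x\sin x-0.443\sin^2x\ge\begin{cases}1.114\,(1-\cos x),&x\text{ near},\\ G(x)+0.114\,|\sin x|,&x\text{ far}.\end{cases}$$
Combining this with (4.6) and (4.7) yields
$$1.114\,u+\gamma+0.114\,\tau-K\big(2u\gamma+\tfrac12u'\tau\big)\le0 .$$
The left side is affine in $(\tau,\gamma)$, and it is positive at each vertex of the triangle $0\le\tau\le\gamma\le u'$:

- at $(0,0)$ it equals $1.114u$;
- at $(0,u')$ it is at least $W(1-KW/2)$;
- at $(u',u')$ it is at least $W(1.114-\frac23KW)$, and $\frac23KW\le1.1112$.

This is a contradiction. ∎

For $r<0.76$ we use a Lyapunov function. Define the following numbers.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | $k\ge7$ |
|---|---|---|---|---|---|---|---|
| $w_k$ | $-1$ | $1/4$ | $1/11$ | $1/16$ | $1/20$ | $1/30$ | $1/(k(k-1))$ |
| $\bar M_k$ | 0.76 | 0.72 | 0.64 | 0.56 | 0.49 | 0.43 | 0.39 |

Let $D_k=w_k(k-s_k)$, which is positive for every $k\ge1$. For $1\le a<b$ put
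$$T_{a,b}=w_{a+b}(s_a+s_b)+w_a(s_{a+b}-s_b)+w_b(s_{a+b}-s_a),\tag{4.8}$$
and let $T_{a,a}$ be half of this expression with $b=a$.

**Lemma 4.7.** *For all $z_k\ge0$ with $\sum z_k^2/k<\infty$,*
$$\sum_{a\le b}\bar M_a|T_{a,b}|\,z_bz_{a+b}\le\sum_k(D_k-c/k)\,z_k^2 .$$

The proof, in Section S2, treats the first four modes as a block and shows that the remaining rows are diagonally dominant.

**Theorem 4.8.** *For every $\eta\in(0,1)$, the set $\mathcal A_\eta$ contains only the uniform measure.*

*Proof.* We first show that $M_k\le\bar M_k$. For $k=1,2$ this follows from Proposition 4.6 and (4.5). For $k\ge3$ we argue by induction, using
$$k\dot m_k=-(k-1)m_k+\sum_{a=1}^{k-1}m_am_{k-a}+B_k.\tag{4.9}$$
The function $2z\bar M_{k-1}+\frac1\pi-\frac8{\pi^3}z^2$ increases on $[0,0.76]$, so
$$(k-1)M_k\le\sum_{a=1}^{k-1}\bar M_a\bar M_{k-a}+0.17 .$$
For $k=3,4,5,6$ this bounds $M_k$ by $0.633$, $0.554$, $0.486$, $0.427$. For $k\ge7$ every product is below $0.36$, so $M_k\le0.36+0.17/6<0.39$.

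Next, (4.9) gives
$$M_k\le0.76\max_{k/2\le b<k}M_b+\frac1{\pi(k-1)} .$$
Since $0.76\cdot2^{1/4}<1$, induction gives $M_k\le Ck^{-1/4}$.

Therefore $F=\sum_{k\ge1}kw_k|m_k|^2$ is continuous on $\mathcal A_\eta$, and its termwise derivative converges uniformly. By Proposition 4.1,
$$k\dot m_k=(s_k-k)m_k+\sum_{a=1}^{k-1}s_am_am_{k-a}+\sum_{b\ge1}(s_{k+b}-s_b)\,m_{k+b}\overline{m_b}.$$
The decay of $M_k$ makes the resulting double series absolutely convergent. Grouping its terms and applying Lemma 4.7, we get
$$\tfrac12\dot F=-\sum_kD_k|m_k|^2+\sum_{a\le b}T_{a,b}\operatorname{Re}\big(m_am_b\overline{m_{a+b}}\big)\le-c\sum_k\frac{|m_k|^2}k .$$
At a maximum or minimum of $F$ on the compact invariant set $\mathcal A_\eta$ we have $\dot F=0$, so the measure there is uniform and $F=0$. Thus $F$ vanishes on $\mathcal A_\eta$. So does $\dot F$, and the theorem follows. ∎

## 5. Constrained 2-dimensional case

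We return to $N$ agents, with $N$ large. Put
$$h=\frac2{N-1},\qquad\ell=\ln N,\qquad\nu=N^{-1/2}\ell^2 .$$
Step $n$ takes place at time $t=nh$, all times are rounded to this grid, and $\mu_t$ is now the empirical measure. Averaging over the chosen pair gives
$$\mathbb E(\mu_{t+h}\mid\mathcal F_t)=\mu_t+h(Q\mu_t-\mu_t).\tag{5.1}$$
With $\lambda_k=s_k/k-1$ and $R_k=q_k-s_km_k/k$, this becomes
$$m_k(t+h)=(1+h\lambda_k)m_k(t)+hR_k(t)+\xi_k(t),\tag{5.2}$$
where the $\xi_k(t)$ are martingale differences bounded by $8/N$. Here $\lambda_1=\lambda=0.1789\ldots$, while $\lambda_k\le-0.548$ for $k\ge2$ and $\lambda_k\le-0.9$ for $k\ge10$.

Let $\mathcal G$ be the event that, for every $k\le N$, the sum of $\xi_k$ over every subinterval of $[0,\ell^2]$ has modulus at most $\nu$. Azuma's inequality and a union bound give $\mathbb P(\mathcal G)\to1$, uniformly in $\Theta_0$. On $\mathcal G$, summation by parts bounds such sums with monotone weights in $[0,1]$ by $C\nu$.

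Finally, let $X=\max_{1\le k\le N}|m_k|$.

**Lemma 5.1.** *For $1\le k\le N$ we have $|R_k|\le C(X^{1.9}+N^{-0.9})$.*

*Proof.* For $k>N/2$, Proposition 4.1 gives
$$R_k=\frac1k\sum_{a=1}^{k-1}m_am_{k-a}+O(1/N),\tag{5.3}$$
which suffices. Now let $k\le N/2$ and $2\le L\le N/2$, and let $\kappa_L$ be the $L$th Fejér mean of $\kappa$. Then
$$kR_k=\sum_{a=1}^{k-1}m_am_{k-a}+\sum_{|a|<L,\ a\ne k}\Big(1-\frac{|a|}L\Big)\sigma_am_am_{k-a}+H_k+O(1/L),\tag{5.4}$$
where $H_k=-i\iint e^{iky}(\kappa-\kappa_L)(\phi)$.

Since $\kappa$ is Lipschitz apart from its jump,
$$|\kappa-\kappa_L|(\phi)\le\frac{C\ln L}L+\frac C{1+L(\pi-|\phi|)} .$$
Comparison with the Fejér kernel shows that a probability measure $\varrho$ gives every arc of length $1/L$ mass at most $\frac CL\sum_{|j|<L}|\hat\varrho_j|$. Therefore
$$\int|\kappa-\kappa_L|\,d\varrho\le\frac{C\ln L}L\sum_{|j|<L}|\hat\varrho_j|.\tag{5.5}$$
The law of $y-x$ has Fourier coefficients $|m_j|^2$. So (5.4) and (5.5) give $|R_k|\le C(X^2+1/L)\ln L$. Take $L=\lfloor\min\{N/2,\,2X^{-2}\}\rfloor$. ∎

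**Proposition 5.2.** *There is $\delta>0$ with the following property. For each fixed $\beta\in(0,0.01)$ and $t^*=(\frac1{2\lambda}+2\beta)\ell$,*
$$\sup_{\Theta_0}\mathbb P\big(X(t)\le\delta\text{ for all }t\le t^*\big)\to0 .$$

*Proof.* Take any sequence of initial configurations, and let $\mathcal S$ be the intersection of the stated event with $\mathcal G$. We show that two runs with a common beginning are unlikely both to satisfy $\mathcal S$.

*Step 1: bounds on $\mathcal S$.* Let
$$\rho(t)=e^{-0.54t}+e^{-0.17(t^*-t)}+\nu,\qquad\Lambda=\max_{t\le t^*}X(t)/\rho(t).$$
Lemma 5.1 gives $|R_k|\le C\delta^{0.9}\Lambda\rho+C\nu$. Solve (5.2) forward from $0$ for $k\ge2$, and backward from $t^*$ for $k=1$. Since $0.54<0.548$ and $0.17<\lambda$, this yields $\Lambda\le C+C\delta^{0.9}\Lambda$. Fix $\delta$ small enough that $X\le C\rho$ follows.

Put $t_0=\beta\ell$ and $t_1=\ell/2$. For $t\le t_1$ we have $\rho(t)\le3e^{-0.54t}$, and hence $|R_k|\le Ce^{-t}$. Solving (5.2) again gives, on $\mathcal S$ and for $t\le t_1$,
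$$X(t)\le Ce^{-0.54t},\qquad\max_{10\le k\le N}|m_k(t)|\le Ce^{-0.9t}.\tag{5.6}$$

*Step 2: a constraint on the noise.* Let $\omega(s)=(1+h\lambda)^{-(s-t_0)/h-1}$, which equals $(1+o(1))e^{-\lambda(s-t_0)}$ on $[t_0,t^*]$. Solve the equation for $m_1$ backward from $t^*$ to $t_0$.

The terminal value contributes $O(N^{-1/2-\lambda\beta})$. On $\mathcal S$, the times $s\ge t_1$ contribute at most
$$C\omega(t_1)\nu+C\int_{t_1}^{t^*}\omega(s)\big(e^{-s}+e^{-0.32(t^*-s)}+N^{-0.9}\big)ds=o(N^{-1/2}).$$
From now on, sums over $s$ run over the grid in $[t_0,t_1)$. With $Y=\sum_s\omega(s)\xi_1(s)$ we conclude that, uniformly on $\mathcal S$,
$$m_1(t_0)+Y+h\sum_s\omega(s)R_1(s)=o(N^{-1/2}).\tag{5.7}$$

*Step 3: comparing two runs.* Take a second run, marked by primes, that agrees with the first up to $t_0$ and is conditionally independent afterwards. Jensen's inequality gives $\mathbb P(\mathcal S)^2\le\mathbb P(\mathcal S\cap\mathcal S')$. Write
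$$\|A\|=\mathbb E\big(|A|\,\mathbf 1_{\mathcal S\cap\mathcal S'}\big),\qquad\Delta(t)=\max_{k\le N}\|m_k(t)-m_k'(t)\|.$$

Fix $t\in[t_0,t_1]$ and take $L=\lfloor N/2\rfloor$ in (5.4). By (5.5), a configuration satisfying (5.6) obeys
$$\sup_x\int|\kappa-\kappa_L|(\phi(x,y))\,\mu(dy)\le C\ell e^{-0.9t}.$$
By bilinearity, $H_k$ is therefore Lipschitz on the set of such configurations for the Hamming distance, with constant $\theta=C\ell e^{-0.9t}/N$. Extend its real and imaginary parts to all configurations with the same constant by McShane's infimum formula. The extensions are universally measurable.

Driving two configurations by the same randomness multiplies their expected Hamming distance by at most $1+h$ per step. Also, one step changes at most two coordinates. Hence the Doob martingale of an extension, evaluated at time $t$, has an increment of at most $4\theta(1+h)^j$ when $j$ steps remain. Its variance given $\mathcal F_{t_0}$ is thus at most $C\theta^2Ne^{2(t-t_0)}$. It follows that
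$$\|H_k(t)-H_k'(t)\|\le C\ell N^{-1/2-0.9\beta}e^{0.1(t-t_0)} .$$
Together with (5.3), (5.4) and (5.6), this gives for all $k\le N$
$$\|R_k(t)-R_k'(t)\|\le C\ell e^{-0.54t}\Delta(t)+C\ell N^{-1/2-0.9\beta}e^{0.1(t-t_0)}.$$

Let $\Delta^*=\max_{[t_0,t_1]}\omega\Delta$. Since $0.1<\lambda$, we obtain, uniformly in $k$,
$$h\sum_s\omega(s)\|R_k(s)-R_k'(s)\|\le o(1)\,(\Delta^*+N^{-1/2}).\tag{5.8}$$
Now solve (5.2) forward from $t_0$ for both runs, bounding the martingale terms in $L^2$. This gives $\Delta^*\le CN^{-1/2}+o(1)\Delta^*$, so $\Delta^*=O(N^{-1/2})$. Subtracting the two copies of (5.7) and using (5.8), we find
$$\|Y-Y'\|=o(N^{-1/2}).\tag{5.9}$$

*Step 4: the noise is not that small.* As $N\to\infty$ and $X(s)\to0$, the quantity $N^2\operatorname{Var}(\operatorname{Re}\xi_1(s)\mid\mathcal F_s)$ tends to
$$v_0=\operatorname{Var}(\cos U_1+\cos U_2-\cos x-\cos y)>0 .$$
Here $x,y$ are independent uniform angles and $U_1,U_2$ are their updates.

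In each run, from the first time in $[t_0,t_1)$ at which (5.6) fails, replace $\operatorname{Re}\xi_1$ by independent symmetric variables $\pm\sqrt{v_0}/N$. This changes nothing on $\mathcal S\cap\mathcal S'$.

The modified $\sqrt N\operatorname{Re}(Y-Y')$ is a martingale sum with increments $O(N^{-1/2})$, and its total conditional variance tends to $v_0/(2\lambda)$. By the martingale central limit theorem [8, Corollary 3.1], it converges in law to a nondegenerate Gaussian. With (5.9), this forces $\mathbb P(\mathcal S\cap\mathcal S')\to0$. ∎

**Proposition 5.3.** *For all $\varepsilon\in(0,\pi)$ and $\beta\in(0,1)$ there is $\eta>0$ such that, for all large $N$, every initial configuration with $|m_1|\ge1-\eta$ satisfies*
$$\mathbb P\big(hT_\varepsilon>(1+\beta)\ell\big)\le\beta .$$

*Proof.* *The bulk stays in place.* Let $v=\min_z\int\phi(z,x)^2\,d\mu$, and temporarily centre the angles at a minimiser. They then have mean zero, since otherwise their mean would be a better centre.

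If $|x-y|<\pi$, the mean square of a point on the geodesic is $(x^2+xy+y^2)/3$. If the geodesic passes through $\pi$, it is
$$\frac{2\pi^3-|x|^3-|y|^3}{3(2\pi-|x|-|y|)} .$$
In that case one endpoint has modulus at least $\pi/2$, and both expressions equal $\pi^2/3+O(\min\{|x|,|y|\})$. Hence $\int z^2\,dQ\mu\le\frac23v+Cv^{3/2}$.

By (5.1), there is $v_1>0$ such that $\mathbb E(v(t+h)\mid\mathcal F_t)\le(1-h/4)v(t)$ whenever $v(t)\le v_1$. Since $v(0)\le5\eta$, the probability that $v$ ever exceeds $v_1$ is at most $C\eta$. The expectation of $h\sum v$ before that time is also at most $C\eta$.

Now choose coordinates with $m_1(0)>0$. The drift of $m_1$ is $B_1$, and $|B_1|\le v$ by (4.1). Using Markov's inequality and $\mathcal G$, with probability at least $1-C\sqrt\eta-o(1)$ we have
$$\operatorname{Re}m_1(t)\ge1-3\sqrt\eta\quad\text{for all }t\le\ell^2.\tag{5.10}$$

*The remaining agents are collected.* Choose $p$ with $(1-9/p)(1+\beta)>1$. Let $a=\min\{\varepsilon/4,1/p\}$ and $\psi(x)=(|x|-a)_+^p$, and denote by $\bar\psi(x,y)$ the mean of $\psi$ on the geodesic.

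If $|x|\le a$, then $\bar\psi\le4\psi(y)/p$. Indeed, if the geodesic avoids $\pi$, then $\bar\psi\le\psi(y)/(p+1)$. Otherwise both $|y|$ and its length are at least $\pi-a$, so $\bar\psi\le2(\pi-a)^p/(p+1)$, and $(\pi-a)^p\le2(\pi-2a)^p\le2\psi(y)$.

For arbitrary $x,y$ we have $\bar\psi\le C_p(\psi(x)+\psi(y))$. This follows from convexity when the geodesic avoids $\pi$, and from $\max\{|x|,|y|\}\ge\pi/2$ otherwise. Consequently
$$\int\psi\,dQ\mu\le\Big(\frac8p+2C_p\,\mu(|x|>a)\Big)\int\psi\,d\mu .$$
For small $\eta$, the bracket is at most $9/p$ as long as the inequality in (5.10) holds. By (5.1), the expectation of $\int\psi\,d\mu_t$ on the event that it has held up to time $t$ is at most $\pi^pe^{-(1-9/p)t}$. At $t=(1+\beta)\ell$ this is $o(1/N)$.

A single agent outside $[-2a,2a]$ would give $\int\psi\,d\mu_t\ge a^p/N$. Markov's inequality completes the proof. ∎

**Theorem 5.4.** *Fix $\varepsilon\in(0,\pi)$, and let $T$ be either $T_{HD}$ or $T_\varepsilon$. As $N\to\infty$,*
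$$\sup_{\Theta_0}\mathbb E(T\mid\Theta_0)=\big(c_*+o(1)\big)N\ln N,\qquad c_*=\frac12+\frac1{4\lambda}.$$
*If the initial angles are independent and uniform, then $T/(N\ln N)\to c_*$ in probability and $\mathbb E\,T=(c_*+o(1))N\ln N$.*

*Proof.* It suffices to bound $T_\varepsilon$ from above and $T_{HD}$ from below. Fix $\beta\in(0,0.01)$.

*Upper bound.* Take $\delta$ and $t^*$ from Proposition 5.2, and $\eta$ from Proposition 5.3. There is a weak neighbourhood $\mathcal U$ of the uniform measure on which $\sup_{k\ge1}|q_k|\le\delta/3$. This follows from (4.3) for large $k$, and from continuity of $Q$ at the uniform measure for the finitely many remaining $k$.

We claim that there is $A$ with the following property. For $N\ge A$ and on $\mathcal G$, if $|m_1|\le1-\eta$ throughout an interval $[t-A,t+A]\subset[0,\ell^2]$, then $\mu_t\in\mathcal U$. Otherwise, counterexamples with $A\to\infty$, recentred at $t$, would satisfy the hypotheses of Proposition 4.3. Their limit would be a nonuniform element of $\mathcal A_\eta$, contrary to Theorem 4.8.

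Let $A'=\ln(3/\delta)$. Suppose that $\mathcal G$ holds and $|m_1|\le1-\eta$ up to time $t^*+2A+A'$. Since $m_k(t+h)=(1-h)m_k+hq_k+\xi_k$, we get
$$X\le2\delta/3+o(1)\le\delta\quad\text{on }[A+A',\,A+A'+t^*].$$
By the Markov property and Proposition 5.2, this has probability $o(1)$.

Applying Proposition 5.3 at the first time $|m_1|>1-\eta$, we obtain for large $N$
$$\sup_{\Theta_0}\mathbb P(T_\varepsilon>n_\beta)\le2\beta,\qquad n_\beta=\lceil(c_*+2\beta)N\ln N\rceil .$$
Restarting every $n_\beta$ steps gives $\mathbb E(T_\varepsilon\mid\Theta_0)\le n_\beta/(1-2\beta)$.

*Lower bound.* For independent uniform angles, Hoeffding's inequality gives $X(0)\le\nu$ with probability $1-o(1)$. On this event and $\mathcal G$, (5.2) and Lemma 5.1 give
$$X(t)\le C_0\nu e^{\lambda t}+Ch\sum_{s<t}e^{\lambda(t-s)}X(s)^{1.9}.$$
Let $t_-=(\frac1{2\lambda}-\beta)\ell$. Since $\nu e^{\lambda t_-}\to0$, induction shows that $X(t)\le2C_0\nu e^{\lambda t}$ up to $t_-$. Divide the circle into eight equal arcs. At time $t_-$ each of them then contains at least $N/9$ agents.

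During the next $\lfloor(\frac12-\beta)N\ln N\rfloor$ steps, a given agent is never chosen with probability $(1+o(1))N^{-1+2\beta}$. These events are pairwise negatively correlated, because
$$\frac{(N-2)(N-3)}{N(N-1)}\le\Big(1-\frac2N\Big)^2 .$$
By Chebyshev's inequality, with probability $1-o(1)$ every arc keeps an agent that has not moved. The agents then do not lie in a half circle. Hence $T_{HD}\ge(c_*-2\beta)N\ln N$ with probability $1-o(1)$.

Letting $\beta\to0$ proves all the assertions. ∎

**Corollary 5.5.** *For all $N\ge2$, all $\Theta_0$ and all $\varepsilon\in(0,1)$,*
$$\mathbb E(T_{HD}\mid\Theta_0)\le CN\ln N,\qquad\mathbb E(T_\varepsilon\mid\Theta_0)\le CN\ln N+3N\ln(1/\varepsilon).$$

*Proof.* Theorem 5.4 gives the first bound for large $N$, and (2.2) covers the finitely many other values. After $T_{HD}$, apply (2.1) with $b=\pi$. ∎

## 6. Unconstrained $D$-dimensional case

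Now the states lie in a cube $[0,b]^D$, and the chosen agents resample independently and uniformly on the segment between them. Let $T_\varepsilon$ be the first step at which the Euclidean diameter of the configuration is at most $\varepsilon$.

**Theorem 6.1.** *Fix $D\ge1$ and $0<\varepsilon<b$. As $N\to\infty$, the supremum of $\mathbb E\,T_\varepsilon$ over initial configurations is $(\frac12+o(1))N\ln N$.*

*Proof.* Rescale so that $b=1$. Each coordinate follows the circle dynamics inside the arc $[0,1]$. Its expected empirical variance at time $t$ is at most $e^{-t/3}$ by Section 2, and $1-|m_1|$ is at most half that variance. So for any $\eta,\beta>0$, at a time independent of $N$ we have $|m_1|\ge1-\eta$ with probability at least $1-\beta$.

Apply Proposition 5.3 to each coordinate with tolerance $\varepsilon/\sqrt D$. For large $N$ this gives
$$\mathbb P\big(T_\varepsilon>(\tfrac12+\beta)N\ln N\big)\le2D\beta$$
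uniformly in the initial configuration. Restarting as before proves the upper bound.

For the lower bound, divide the agents evenly between two opposite corners. As in the proof of Theorem 5.4, with probability $1-o(1)$ both corners are still occupied after $(\frac12-\beta)N\ln N$ steps. ∎

## 7. Open problems

Our proof uses compactness, so it gives no rate for the $o(1)$ in Theorem 5.4 and no explicit constant in Corollary 5.5. A finite-$N$ estimate would be useful. In particular, [1] reports the fit $T_{HD}\approx0.92N\ln N+100$ for $N\le1000$, whose coefficient is well below $c_*$. We have not run simulations and do not account for this difference.

The sharp constants are proved for fixed $\varepsilon$. It remains to find them when $\varepsilon$ decreases polynomially in $N$, and to treat spheres of higher dimension.

## 8. Conclusion

From every initial configuration, the agents reach a half-disk after $O(N\ln N)$ interactions in expectation, which answers the main open question of [1]. In the slowest case, about $N\ln N/(4\lambda)$ interactions amplify a random fluctuation into a common direction. About $\frac12N\ln N$ more collect the agents left behind.

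# Supplementary materials

## S1. Proof of Lemma 4.5

Write $c_j=\cos\xi_j$ and $n_j=\sin\xi_j$, and let $I$ be the integral on the left side of the lemma. If $\xi_1\le0$ or $a\le\xi_0$, then $I=0$.

*Case 1: $\xi_0<0<\xi_1$.* Here $I\le a\sin a+1-\cos a\le3(1-\cos a)$, while
$$2\int_JG=(1-c_0)(3+c_0)+(1-c_1)(3+c_1)\ge3(1-c_0c_1).$$

*Case 2: $0\le\xi_0<\xi_1$.* The ratio $I/(1-\cos a)$ decreases in $a$ for $a\ge\xi_1$, so we may assume $\xi_0<a\le\xi_1$. Concavity of the sine gives $(a-\xi_0)(n_0+\sin a)\le2(c_0-\cos a)$. Hence
$$\frac I{1-\cos a}\le\frac{c_0-\cos a}{1-\cos a}\Big(1+\frac{2\sin a}{n_0+\sin a}\Big)\le\frac{c_0-c_1}{1-c_1}\Big(2+\frac{n_1-n_0}{n_1+n_0}\Big).$$
We have $2\int_JG=(c_0-c_1)(2+c_0+c_1)$ and
$$(1-c_1)(2+c_0+c_1)=2(1-c_0c_1)+(c_0-c_1)(1+c_1).$$
It therefore suffices to check that
$$(1-c_0c_1)\frac{c_0^2-c_1^2}{(n_0+n_1)^2}\le(c_0-c_1)(1+c_1).$$
This holds because $1-c_0c_1\le n_1^2$ and $c_0\le1$. ∎

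## S2. Proof of Lemma 4.7

The Laplace representation of the sine integral gives
$$\sigma_k=(-1)^{k+1}g_k,\qquad g_k=\frac2\pi\int_0^\infty\frac{e^{-k\pi u}}{1+u^2}\,du .$$
Thus $g_k$ decreases, $kg_k$ increases to $2/\pi^2<0.203$, and $g_a-g_b\le0.203(1/a-1/b)$ for $a\le b$. To six decimals,
$$s_1,\dots,s_8=1.178980,\ 0.902823,\ 1.066186,\ 0.949939,\ 1.040214,\ 0.966410,\ 1.028832,\ 0.974748,$$
and $0.202<kg_k<0.203$ for $k\ge8$.

Put $E_{a,b}=\bar M_a|T_{a,b}|$. For every term with $a+b\ge5$, use $z_bz_{a+b}\le\frac12(z_b^2+z_{a+b}^2)$.

**The first four modes.** Formula (4.8) gives these upper bounds.

| $(a,b)$ | (1,1) | (1,2) | (2,2) | (1,3) | (2,3) | (3,3) | (1,4) | (2,4) | (3,4) | (4,4) |
|---|---|---|---|---|---|---|---|---|---|---|
| $E_{a,b}\le$ | .4339 | .002 | .0492 | .18 | .0753 | .017 | .0058 | .0504 | .0339 | .0104 |

The numbers $D_1,\dots,D_4$ exceed $0.1789$, $0.2742$, $0.1757$, $0.1906$. So the part of $\sum D_kz_k^2-\sum E_{a,b}z_bz_{a+b}$ that remains in $z_1,\dots,z_4$ is at least
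$$0.1789z_1^2+0.2742z_2^2+0.129z_3^2+0.14z_4^2-0.4339z_1z_2-0.002z_2z_3-0.0492z_2z_4-0.18z_3z_4 .$$
The successive pivots of this form exceed $0.178$, $0.011$, $0.128$, $0.019$. It is therefore positive definite.

**The remaining modes.** For $k\ge5$, the coefficient of $z_k^2$ is $D_k-\Sigma_k/2$, where
$$\Sigma_k=\sum_{a\le k/2}E_{a,k-a}+\sum_{a\le k}E_{a,k}.\tag{S.1}$$
It suffices to show that $2kD_k-k\Sigma_k$ is bounded below by a positive constant.

For $k=5,\dots,9$, evaluating these finite sums gives $k\Sigma_k\approx1.30,\ 1.55,\ 1.43,\ 1.56,\ 1.48$. All are below $1.6$, whereas $2kD_k>1.97$.

Let $k\ge10$, so that $2kD_k>1.995$. We split $k\Sigma_k$ into five parts. For $a\ge2$, the three terms of (4.8) are bounded separately.

*(i) The terms with $a=1$.* For $b\ge9$,
$$T_{1,b}=\beta_bw_{b+1}-(-1)^b(g_b+g_{b+1}),\qquad\beta_b=s_b+s_{b+1}-\frac{2(s_1-s_{b+1})}{b-1}\in[1.92,2.03].$$
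The sum $g_b+g_{b+1}$ lies between $0.202$ and $0.203$ times $(2b+1)w_{b+1}$. In particular $T_{1,b}<0$ for even $b$. Since one of $k-1$ and $k$ is even, this part is at most
$$0.76\Big[0.203\Big(4+\frac2{k^2-1}\Big)+\frac{2.03}{k-1}-\frac{1.92}{k+1}\Big]\le0.66 .$$

*(ii) The first term of (4.8), in the first sum of (S.1).* We have $\sum_{a=2}^{k-2}s_a\le k-3$. For $a\ge2$, the numbers $\bar M_a$ exceed $0.49$ by a total of $0.45$, and $s_a+s_{k-a}\le2.1$ for $a=2,3,4$. This part is at most
$$\frac{0.49(k-3)+2.1\cdot0.45}{k-1}\le0.49 .$$

*(iii) The first term of (4.8), in the second sum.* Since $s_k\le1.02$, the numbers $\bar M_a(s_a+s_k)$ with $a\ge2$ exceed $0.8$ only for $a\le6$, and by less than $1.7$ in total. This part is at most
$$0.8k\Big(\frac1{k+1}-\frac1{2k}\Big)+\frac{1.7k}{(k+1)(k+2)}=0.4+\frac{0.9k-1.6}{(k+1)(k+2)}\le0.46 .$$

*(iv) The second term of (4.8).* The index $a=2$ contributes $0.18k(g_{k-2}-g_{k+2})\le0.016$. For $a\ge3$, the factor $k|s_{a+b}-s_b|$ is at most $3\cdot0.203$ in the first sum and $2\cdot0.203$ in the second. Since $\sum_{a\ge3}\bar M_aw_a<0.19702$, this part is at most $0.216$.

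*(v) The third term of (4.8).* Here $|s_{a+b}-s_a|\le0.3045/a$. The averages
$$A_n=\frac1{n-1}\sum_{a=2}^n\frac{\bar M_a}a$$
decrease in $n$, with $A_5<0.203$ and $A_{10}<0.119$. We have $kw_k=1/(k-1)$, and $kw_b\le2/(\lfloor k/2\rfloor-1)$ for $b\ge k/2$. So this part is at most $0.3045(2A_5+A_{10})\le0.16$.

Adding the five parts gives $k\Sigma_k\le1.986<1.995$, which proves the lemma. ∎
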